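\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round]{natbib}

\def\E{\mathcal{E}}
\def\K{\mathcal{K}}
\def\RR{\mathcal{R}}
\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\co{\mathrm{co}}
\def\supp{\mathrm{supp}\,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assmp}{Assumption}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\title{Logit Demand in Large Economies with Infinite-Dimensional Commodity Spaces: A Short Proof of the Existence of Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The main theorem of Khan and Sagara on relaxed large economies makes two assertions about an exchange economy in an ordered separable Banach space. An equilibrium in lotteries exists for every finite measure space of agents, and an ordinary Walrasian equilibrium exists if that space is saturated. We give a short proof based on an explicit single-valued demand function and Brouwer's theorem. It uses no measurable selection, no integral of a multifunction, and no infinite-dimensional Lyapunov or Fatou theorem. The first assertion is proved as stated. The second is false as stated, as a two-good example shows. We prove that its hypotheses yield a quasi-equilibrium, which is Walrasian under a condition weaker than convexity of the consumption set. Preferences need not be convex.
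\end{abstract}

\tableofcontents

\section{Introduction}
\citet{au66} proved that a market with finitely many goods and a nonatomic space of traders has a Walrasian equilibrium even if preferences are not convex. With infinitely many goods his argument meets two obstacles: Lyapunov's convexity theorem fails, and the value of a bundle is not jointly continuous in the price and the bundle. For an ordered separable Banach space, \citet{ky91} obtained equilibria with convex preferences, while \citet{ry91} and \citet{po97} replaced convexity by conditions that make agents more numerous than goods. Saturation of the space of agents is such a condition. It restores the convexity theorems (see \citealp{po08,sy08,ks13}), and \citet{le13} used it to prove existence. \citet[Theorem 3.1]{ks16a} let agents buy lotteries. Their theorem asserts that the resulting relaxed economy has an equilibrium for any finite measure space of agents, and that the original economy has one under saturation.\footnote{All statements and numbers quoted from \citet{ks16a} refer to the arXiv text.} That theorem is our subject.

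The proofs known to us follow one of two routes. The first, which \citet{ks16a} adapt from \citet{po97} and \citet{le13}, enlarges the demand multifunction. One proves that the enlargement is measurable and upper semicontinuous, shows that its integral is weakly compact, convex and upper semicontinuous, and applies the Gale--Nikaido lemma of \citet{ya85}. The second, taken by \citet{ks16b} and \citet{jl20}, finds equilibria of truncated economies and passes to the limit by an exact Fatou lemma in Banach spaces. Both routes rest on the theory of measurable multifunctions and their integrals.

Our proof does without that theory. It runs as follows.
\begin{itemize}
\item Each agent randomizes over a countable dense menu. An item receives weight proportional to the income it leaves unspent, times $e^{n\cdot\text{utility}}$. This demand is single-valued, measurable in the agent and continuous in the price.
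\item Brouwer's theorem gives, for each $n$, a price at which demand is feasible.
\item As $n\to\infty$, inferior items lose their weight exponentially fast. Convex combinations of the feasible demands converge almost everywhere.
\item If the menu consists of lotteries, the limit is a relaxed equilibrium. If it consists of sure bundles, an extreme point argument removes the randomness from the limit.
\end{itemize}
Beyond basic measure theory, we use only the theorems of Brouwer, Hahn--Banach, Mazur, Banach--Alaoglu and Krein--Milman, in their textbook forms.

The second assertion of the theorem needs a correction. \citet{ks16a} expressly allow a nonconvex consumption set, and in that generality the assertion is false (Example \ref{ex1}). We prove that their hypotheses give a quasi-equilibrium, and that it is a Walrasian equilibrium if the consumption set is convex or suitably star-shaped. Their deduction of the second assertion from the first fails even for a convex consumption set (Example \ref{ex2}), which is why we work with two menus.

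Several ideas in the proof are borrowed. Logit choice with vanishing noise is the device of \citet{mp95} for finite games. The reduction to Brouwer's theorem is the partition of unity argument of \citet{br68}. Treating limits of relaxed controls through pointwise convergent averages follows \citet{ba00}. The extreme point argument goes back to \citet{li66} and \citet{kr68}. Recovering individual budget constraints from aggregate feasibility is the last step in \citet{po97} and \citet{ks16a} too. What we add is the budget-weighted demand \eqref{logit}, which we have not seen used in this problem, the proof it makes possible, and the correction.

\section{Preliminaries}
Throughout, $(T,\Sigma,\mu)$ is a complete finite measure space, $E$ is a separable Banach space, and $X\subset E$ is nonempty and weakly compact. Thus $X$ is norm bounded, and it is compact and metrizable in the weak topology, which it always carries. For textbook facts see \citet{ab06}. The three auxiliary results of this section are all proved in the Appendix.

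\subsection{Relaxed Controls}
Let $\Pi(X)$ be the compact metrizable space of Borel probability measures on $X$, or \textit{lotteries}, under weak convergence. We identify $x\in X$ with the Dirac measure $\delta_x$ and write $\Delta(X)$ for the set of these. A \textit{relaxed control} is a measurable map $\lambda:T\to\Pi(X)$, and $\RR(T,X)$ is the set of relaxed controls modulo equality a.e. Put
$$
b(P)=\int_X x\,dP,\qquad J(\lambda)=\int_T b(\lambda(t))\,d\mu .
$$
These Bochner integrals exist because the integrands are bounded and weakly measurable and $E$ is separable. The barycenter map $b$ is affine, bounded, and continuous into the weak topology of $E$. By dominated convergence,
\begin{equation}
\label{dct}
\lambda_n\to\lambda\ \text{a.e.}\quad\Longrightarrow\quad J(\lambda_n)\to J(\lambda)\ \text{weakly}.
\end{equation}

If $\{g_i\}$ is dense in the unit ball of $C(X)$, then $P\mapsto(2^{-i}\int g_i\,dP)_{i\ge1}$ is a continuous affine injection of $\Pi(X)$ into $\ell^2$. We therefore regard $\Pi(X)$ as a norm compact convex subset of $\ell^2$, and $\RR(T,X)$ as a bounded convex subset of the Hilbert space $L^2(\mu,\ell^2)$.

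\begin{lem}
\label{hilbert}
\begin{enumerate}[\rm (i)]
\item For every sequence $\{\lambda_n\}$ in $\RR(T,X)$ there are $\kappa_m\in\co\{\lambda_n\mid n\ge m\}$ that converge a.e.\ to some $\lambda\in\RR(T,X)$.
\item A nonempty convex subset of $\RR(T,X)$ that is closed under a.e.\ convergence has an extreme point.
\end{enumerate}
\end{lem}

\subsection{Purification in Saturated Measure Spaces}
\begin{dfn}
The space $(T,\Sigma,\mu)$ is \textit{saturated} if $L^1(\mu|_A)$ is nonseparable whenever $A\in\Sigma$ and $\mu(A)>0$.
\end{dfn}

\begin{prop}[purification]
\label{pure}
If $(T,\Sigma,\mu)$ is saturated, then for every $\lambda\in\RR(T,X)$ there is a Bochner integrable $f:T\to E$ with $f(t)\in\supp\lambda(t)$ a.e.\ and $\int f\,d\mu=J(\lambda)$.
\end{prop}

More general statements are known; see \citet{po09}, \citet{ks14} and \citet{gp15}. Since this is the only place where saturation is used, we prove it directly from the definition.

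\subsection{Prices and Excess Demand Functions}
From now on $E$ is ordered by a closed convex cone $E_+\ne E$ with nonempty norm interior. A \textit{positive price} is a nonzero element of the dual cone $E_+^*$. If $E_+$ contains the ball of radius $r>0$ about $v$, then $\langle p,v\rangle\ge r\|p\|$ for all $p\in E_+^*$. So positive prices are strictly positive on interior points of $E_+$. Fix one interior point $v$ and put
$$
S^*=\{p\in E_+^*\mid\langle p,v\rangle=1\}.
$$
This set is convex, bounded and weakly$^*$ closed. It is therefore compact and metrizable in the weak$^*$ topology, which it always carries. By separation, $x\le0$ if and only if $\langle q,x\rangle\le0$ for all $q\in S^*$. In particular, $S^*\neq\emptyset$.

\begin{lem}
\label{brouwer}
Let $\zeta:S^*\to E$ be continuous into the weak topology, with $\langle p,\zeta(p)\rangle\le0$ for all $p\in S^*$. Then $\zeta(p)\le0$ for some $p\in S^*$.
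\end{lem}

\section{Large Economies and Their Relaxation}
\subsection{Economies and Equilibria}
In the economy $\E$, agent $t\in T$ has consumption set $X$, a complete and transitive preference relation $\succsim_t$ on $X$, and an endowment $\omega(t)\in X$, where $\omega$ is Bochner integrable. A \textit{satiation point} of $t$ is a best element of $X$ for $\succsim_t$. The hypotheses below are Assumptions 3.1 and 3.2 of \citet{ks16a}.

\begin{assmp}
\label{a1}
The set $X$ is weakly compact, each $\succsim_t$ is closed in $X\times X$, and $\{t\mid x\succsim_t y\}\in\Sigma$ for all $x,y\in X$.
\end{assmp}

\begin{assmp}
\label{a2}
\begin{enumerate}[(i)]
\item $X\subset E_+$.
\item Each agent $t$ has a bundle $z(t)\in X$ with $\omega(t)-z(t)\in\mathrm{int}\,E_+$.
\item Every satiation point $x$ of $t$ satisfies $x\ge\omega(t)$.
\item If $x$ is not a satiation point of $t$, every neighborhood of $x$ in $X$ contains some $y\succ_t x$.
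\end{enumerate}
\end{assmp}

The relaxed economy is defined in terms of a utility function $u:T\times X\to\R$ that represents the preferences, is measurable in $t$, and is continuous in $x$. As in \citet{ks16a}, such a function is fixed once and for all, and any choice will do.\footnote{They obtain $u$ from \citet{au69}. Under the assumptions above one can also write it down, using distances as in \citet{ah71}. Let $\rho$ metrize $X$, let $\{x_k\}$ be dense, put $U_t(x)=\{y\mid y\succsim_t x\}$, and set $u(t,x)=\sum_k2^{-k}\rho(x_k,U_t(x))$. This represents $\succsim_t$ because the closed set $U_t(x)$ shrinks strictly as $x$ improves. Each distance is lower semicontinuous in $x$ because $\succsim_t$ is compact. It is upper semicontinuous because, by (iv), the satiation points together with the points strictly better than $x$ are dense in $U_t(x)$, and each of them lies in $U_t(x')$ for $x'$ near $x$. It is measurable in $t$ because it equals $\sup_{j:\,x\succ_t x_j}\inf_{i:\,x_i\succ_t x_j}\rho(x_k,x_i)$, with $\sup\emptyset=0$. Indeed, by (iv) the infimum is $\rho(x_k,U_t(x_j))$, and the nested compact sets $U_t(x_j)$ with $x\succ_t x_j$ intersect in $U_t(x)$.}
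In the \textit{relaxed economy} $\E_\RR$, agents choose lotteries, rank them by expected utility, and pay their expected cost. We write
$$
u(t,P)=\int_Xu(t,x)\,dP,\qquad s(t,p,P)=\langle p,\omega(t)-b(P)\rangle .
$$
Thus $s$ is unspent income. A lottery or bundle $P$ is \textit{affordable} for $t$ at $p$ if $s(t,p,P)\ge0$, and \textit{strictly affordable} if $s(t,p,P)>0$. Both $u$ and $s$ are measurable in $t$, and affine and continuous in $P$. For fixed $t$ and $P$, $s$ is continuous in $p$. Moreover, $|s|\le L$ on $T\times S^*\times\Pi(X)$ for some constant $L$. By Assumption \ref{a2}(ii), $z(t)$ is strictly affordable at every positive price.

\begin{dfn}
A \textit{relaxed allocation} is a $\lambda\in\RR(T,X)$ with $J(\lambda)\le\int\omega\,d\mu$. An \textit{allocation} is a Bochner integrable $f$ with $f(t)\in X$ a.e.\ and $\int f\,d\mu\le\int\omega\,d\mu$. For such $\lambda$ and $f$ and a positive price $p$, equilibria with free disposal are defined as follows.
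\begin{enumerate}[(i)]
\item $(p,\lambda)$ is a \textit{relaxed Walrasian equilibrium} if, for a.e.\ $t$, $\lambda(t)$ is affordable and $u(t,\lambda(t))\ge u(t,Q)$ for all affordable $Q\in\Pi(X)$.
\item $(p,f)$ is a \textit{Walrasian equilibrium} if, for a.e.\ $t$, $f(t)$ is affordable and $f(t)\succsim_t y$ for all affordable $y\in X$.
\item $(p,f)$ is a \textit{quasi-equilibrium} if, for a.e.\ $t$, $f(t)$ is affordable and $f(t)\succsim_t y$ for all strictly affordable $y\in X$.
\end{enumerate}
\end{dfn}

\subsection{Logit Demand Functions}
Let the \textit{menu} $Y$ be either $\Pi(X)$ or $\Delta(X)$, and let $\{Q_k\}_{k\ge1}$ be a dense sequence in $Y$. For $n\in\N$, $t\in T$ and $p\in S^*$, define the \textit{logit demand} $d_n(t,p)\in\Pi(X)$ by
\begin{equation}
\label{logit}
d_n(t,p)=\frac{\sum_kw_{nk}(t,p)\,Q_k}{\sum_kw_{nk}(t,p)},\qquad
w_{nk}(t,p)=2^{-k}\,s(t,p,Q_k)^+\,e^{n\,u(t,Q_k)},
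\end{equation}
where $r^+=\max\{r,0\}$. The factor $s^+$ lets an item fade out continuously as it becomes unaffordable. Since only the fixed items $Q_k$ are priced, joint continuity of $s$ in $(p,P)$ is never needed. Clearing markets for each $n$ and letting $n\to\infty$ gives the next result.

\begin{prop}
\label{limit}
Under Assumptions \ref{a1} and \ref{a2}{\rm(ii)}, there are $p\in S^*$ and a relaxed allocation $\lambda$ such that the following holds for a.e.\ $t$. If $Q\in Y$ is strictly affordable for $t$ at $p$ and $c<u(t,Q)$, then
\begin{equation}
\label{key}
\lambda(t)\in\overline{\co}\,\{P\in Y\mid u(t,P)\ge c\}.
\end{equation}
\end{prop}

For $Y=\Pi(X)$, \eqref{key} says that $\lambda(t)$ gives utility at least $c$ on average. For $Y=\Delta(X)$, it says that $\lambda(t)$ does so with probability one.

\subsection{Existence of Equilibria with Free Disposal}
\begin{thm}
\label{main}
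Let $(T,\Sigma,\mu)$ be a finite measure space, let $E$ be an ordered separable Banach space whose positive cone has nonempty norm interior, and let $\E$ satisfy Assumptions \ref{a1} and \ref{a2}.
\begin{enumerate}[\rm (i)]
\item $\E_\RR$ has a relaxed Walrasian equilibrium with a positive price.
\item If $(T,\Sigma,\mu)$ is saturated, then $\E$ has a quasi-equilibrium with a positive price. It is a Walrasian equilibrium if $X$ is convex or, more generally, if for a.e.\ $t$ the set $X$ contains the segment from $z(t)$ to each of its points.
\end{enumerate}
\end{thm}

Part (i) is Theorem 3.1(i) of \citet{ks16a}. Their part (ii) claims a Walrasian equilibrium with no condition on the shape of $X$. Nonconvex consumption sets are a familiar source of discontinuous demand, which \citet{ya78} overcomes by assuming that wealth is dispersed. Our first example shows that saturation and Assumption \ref{a2} do not overcome it.

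\begin{exmp}[no Walrasian equilibrium]
\label{ex1}
Let $(T,\Sigma,\mu)$ be any probability space, saturated or not, and let $E=\R^2$ with the usual order. Let $X$ be the union of the three segments joining $(2,2)$ to $(0,0)$, $(2,0)$ and $(0,2)$. Every agent has endowment $(1,1)$ and utility $2x_1^2+x_2^2$. Along each segment, utility increases strictly toward the unique satiation point $(2,2)$. So Assumptions \ref{a1} and \ref{a2} hold, with $z(t)=0$.

Let $p$ be a positive price. Affordable points on the diagonal have utility at most $3$.
\begin{itemize}
\item If $p_1\le p_2$, then $(2,0)$ is affordable and has utility $8$. A point $(r,2)$ is affordable only if $p_1=p_2$ and $r=0$, and then it has utility $4$. Hence every demanded bundle has $x_1=2$.
\item If $p_1>p_2$, then no point $(2,r)$ is affordable, whereas $(0,2)$ is affordable and has utility $4$. Hence every demanded bundle has $x_2=2$.
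\end{itemize}
In both cases the aggregate demand for one good is $2$ and its supply is $1$. There is no Walrasian equilibrium with a positive price.
\end{exmp}

\begin{exmp}[why two menus are used]
\label{ex2}
Proposition 3.1 of \citet{ks16a}, on which their passage from (i) to (ii) rests, states that the optimal lotteries are those concentrated on optimal bundles. Take $E=\R$, $X=[0,2]$, $\omega(t)=1$ and $u(t,x)=x^2$. At any positive price the optimal bundle is $1$, with utility $1$. But the lottery $\frac12\delta_0+\frac12\delta_2$ is affordable and has expected utility $2$.
\end{exmp}

\begin{rem}
\citet{ks16a} state two variants of their main theorem. Their Theorem 3.2 takes $X$ finite and drops Assumption \ref{a2}(iii) and (iv). Its relaxed part follows from our proof (Remark \ref{finite}). Its unrelaxed part fails in Example \ref{ex1} with $X$ reduced to $\{(0,0),(1,1),(2,0),(0,2)\}$.

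Their Theorem 3.3 claims equilibrium prices in $L^1$ for the commodity space $L^\infty$, under the weak$^*$ versions of the assumptions. This also needs further hypotheses. In $\ell^\infty$, give all agents the endowment $\omega=(1,1,\dots)$, and put $y=(k/(k+1))_{k\ge1}$, $X=\co\{0,\omega,2y\}$ and $u(t,\alpha\omega+\beta y)=\beta$. The assumptions hold, with $z(t)=0$ and satiation point $2y\ge\omega$. For $p\in\ell^1_+\setminus\{0\}$ we have $\beta_p:=\langle p,\omega\rangle/\langle p,y\rangle\in(1,2]$, so $\beta_py\in X$ is affordable. Every optimal bundle, and the barycenter of every optimal lottery, therefore dominates $\beta_py$. Since $\beta_py\not\le\omega$, demand is not feasible.
\end{rem}

\section{Concluding Summary}
One demand formula, applied to two menus, yields both the relaxed existence theorem and the corrected theorem for saturated economies. Its measurability and continuity can be read off the formula, and a single exponential estimate replaces the semicontinuity analysis of demand multifunctions and their integrals. Saturation serves only to produce a bounded function orthogonal to countably many given ones. We have kept to the model of \citet{ks16a}, and make no claim about models with agent-dependent consumption sets, production or price-dependent preferences, such as that of \citet{jl20}.

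\appendix
\section{Appendix}
\subsection{Proof of Lemma \ref{hilbert}}
(i): Being bounded in $L^2(\mu,\ell^2)$, the sequence has a weakly convergent subsequence. By Mazur's theorem, some $\kappa_m\in\co\{\lambda_n\mid n\ge m\}$ converge in norm. After passing to a subsequence they converge a.e., and the limit has values in the closed set $\Pi(X)$.

(ii): The set is norm closed, since a norm convergent sequence has an a.e.\ convergent subsequence. A bounded closed convex subset of a Hilbert space is weakly compact, so the Krein--Milman theorem applies. \qed

\subsection{Proof of Proposition \ref{pure}}
Let
$$
\K=\{\kappa\in\RR(T,X)\mid J(\kappa)=J(\lambda),\ \ \kappa(t)(\supp\lambda(t))=1\ \text{a.e.}\}.
$$
This set is convex and contains $\lambda$. It is closed under a.e.\ convergence, by \eqref{dct} and because $\{P\mid P(F)=1\}$ is closed for every closed $F\subset X$. Let $\kappa$ be an extreme point of $\K$ and put $f(t)=b(\kappa(t))$. It suffices to show that $\kappa(t)=\delta_{f(t)}$ a.e.

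Choose a sequence $\{x_i^*\}$ in $E^*$ that separates the points of $E$, scaled so that $|\langle x_i^*,x\rangle|\le\frac12$ on $X$. Put
$$
h_i(t,x)=\langle x_i^*,x-f(t)\rangle,\qquad \gamma_{ij}(t)=\int_Xh_i(t,x)h_j(t,x)\,\kappa(t,dx).
$$
Then $|h_i|\le1$, $h_i(t,\cdot)$ has mean zero under $\kappa(t)$, and the covariances $\gamma_{ij}$ are bounded and measurable.

Fix $i$ and suppose that $A=\{t\mid\gamma_{ii}(t)>0\}$ has positive measure. The closed span of $\gamma_{i1},\gamma_{i2},\dots$ in $L^1(\mu|_A)$ is separable, so by saturation it is a proper subspace. The Hahn--Banach theorem gives a measurable $a:T\to[-1,1]$, zero off $A$ but not zero a.e., with $\int a\gamma_{ij}\,d\mu=0$ for all $j$. Define
$$
\kappa^\pm(t,dx)=\bigl(1\pm a(t)h_i(t,x)\bigr)\,\kappa(t,dx).
$$
The densities are nonnegative with mean one, and $t\mapsto\int g\,d\kappa^\pm(t)$ is measurable for every $g\in C(X)$. So $\kappa^\pm$ are relaxed controls, concentrated on $\supp\lambda(t)$ a.e. For every $j$,
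$$
\langle x_j^*,b(\kappa^\pm(t))-f(t)\rangle=\int_Xh_j(t,x)\,\kappa^\pm(t,dx)=\pm a(t)\gamma_{ij}(t).
$$
Integrating over $T$ gives $J(\kappa^\pm)=J(\kappa)$, so $\kappa^\pm\in\K$. Taking $j=i$ shows that $\kappa^+(t)\ne\kappa^-(t)$ wherever $a(t)\ne0$. Since $\kappa=\frac12(\kappa^++\kappa^-)$, this contradicts extremality.

Hence for a.e.\ $t$ all the variances $\gamma_{ii}(t)$ vanish. As the $x_i^*$ separate points, $x=f(t)$ for $\kappa(t)$-almost every $x$. \qed

\subsection{Proof of Lemma \ref{brouwer}}
Suppose not. Then the open sets $\{p\mid\langle q,\zeta(p)\rangle>0\}$, $q\in S^*$, cover $S^*$. Let $q_1,\dots,q_m$ give a finite subcover, and put $a_i(p)=\langle q_i,\zeta(p)\rangle^+$. The map $p\mapsto\sum_ia_i(p)q_i/\sum_ia_i(p)$ sends the polytope $\co\{q_1,\dots,q_m\}$ continuously into itself. By Brouwer's theorem it has a fixed point $p$. There $\langle p,\zeta(p)\rangle=\sum_ia_i(p)^2/\sum_ia_i(p)>0$, a contradiction. \qed

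\subsection{Proof of Proposition \ref{limit}}
\textit{Step 1: clearing markets.} Fix $n$. The strictly affordable items of agent $t$ at $p$ form an open subset of $Y$ containing $\delta_{z(t)}$, so they include some $Q_k$. Hence the denominator in \eqref{logit} is positive. For fixed $t$ we have $w_{nk}(t,p)\le2^{-k}Le^{n\max u(t,\cdot)}$, so both series converge uniformly in $p$. Thus $d_n(t,p)$ is measurable in $t$ and continuous in $p$. It is affordable, being a mixture of affordable items. By \eqref{dct} and the metrizability of $S^*$, the function
$$
\zeta_n(p)=J(d_n(\cdot,p))-\int_T\omega\,d\mu
$$
satisfies the hypotheses of Lemma \ref{brouwer}. So there is $p_n\in S^*$ such that $\lambda_n=d_n(\cdot,p_n)$ is a relaxed allocation.

\medskip\noindent
\textit{Step 2: the limit.} From now on let $n$ run through a subsequence along which $p_n\to p\in S^*$. By Lemma \ref{hilbert}(i), convex combinations $\kappa_m$ of the $\lambda_n$ with $n\ge m$ converge a.e.\ to some $\lambda\in\RR(T,X)$. Since $E_+$ is convex and weakly closed, \eqref{dct} shows that $\lambda$ is a relaxed allocation.

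\medskip\noindent
\textit{Step 3: inferior items disappear.} Fix any $t$ with $\kappa_m(t)\to\lambda(t)$. Let $Q$ and $c$ be as in the statement, and let $C$ be the closed convex set in \eqref{key}. By density there is $k$ with $s(t,p,Q_k)>0$ and $u(t,Q_k)>c$. Let $\varepsilon_n$ be the share of the total weight in $\lambda_n(t)$ that falls on indices $j$ with $u(t,Q_j)<c$. Since $s(t,p_n,Q_k)\to s(t,p,Q_k)>0$, for large $n$ we have
$$
\varepsilon_n\le\frac{Le^{nc}}{w_{nk}(t,p_n)}=\frac{2^kL}{s(t,p_n,Q_k)}\,e^{-n(u(t,Q_k)-c)}\longrightarrow0 .
$$
Replacing those $Q_j$ by $Q_k$ turns $\lambda_n(t)$ into a point of $C$. So, in $\ell^2$,
$$
\mathrm{dist}(\lambda_n(t),C)\le\varepsilon_n\,\mathrm{diam}\,\Pi(X)\longrightarrow0 .
$$
The distance to a convex set is a convex function, so $\mathrm{dist}(\kappa_m(t),C)\to0$ as well. Therefore $\lambda(t)\in C$. \qed

\subsection{Proof of Theorem \ref{main}}
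Every relaxed allocation $\lambda$ and every $p\in S^*$ satisfy $\int s(t,p,\lambda(t))\,d\mu\ge0$. Consequently,
\begin{equation}
\label{walras}
s(t,p,\lambda(t))\le0\ \text{a.e.}\quad\Longrightarrow\quad s(t,p,\lambda(t))=0\ \text{a.e.}
\end{equation}
The same holds for allocations. Also, by Assumption \ref{a2}(iii), $s(t,p,x)\le0$ at every satiation point $x$ of $t$.

\medskip\noindent
(i): Take $p$ and $\lambda$ from Proposition \ref{limit} with $Y=\Pi(X)$, and fix $t$ outside the exceptional null set. The sets $\{P\mid u(t,P)\ge c\}$ are closed and convex, so \eqref{key} gives
\begin{equation}
\label{opt}
u(t,\lambda(t))\ge u(t,Q)\quad\text{for every strictly affordable }Q\in\Pi(X).
\end{equation}
If $Q$ is merely affordable, apply this to $(1-\alpha)Q+\alpha\delta_{z(t)}$ and let $\alpha\downarrow0$. The inequality thus holds for every affordable $Q$.

By \eqref{walras}, it remains to show that $s(t,p,\lambda(t))\le0$. Suppose not, and let $\bar x$ maximize $u(t,\cdot)$ on $X$. For small $\alpha>0$ the lottery $(1-\alpha)\lambda(t)+\alpha\delta_{\bar x}$ is strictly affordable, so \eqref{opt} gives $u(t,\lambda(t))\ge u(t,\bar x)$. Then $\lambda(t)$ is concentrated on satiation points, and $s(t,p,\lambda(t))\le0$, a contradiction.

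\medskip\noindent
(ii): Take $p$ and $\lambda$ from Proposition \ref{limit} with $Y=\Delta(X)$. Proposition \ref{pure} gives an allocation $f$ with $f(t)\in\supp\lambda(t)$ a.e. Fix $t$ outside the exceptional null sets. The lotteries concentrated on the closed set $\{x\mid u(t,x)\ge c\}$ form a closed convex set. So \eqref{key} implies $u(t,f(t))\ge c$, and hence
\begin{equation}
\label{quasi}
u(t,f(t))\ge u(t,y)\quad\text{for every strictly affordable }y\in X.
\end{equation}
Suppose that $f(t)$ is strictly affordable. Then it is not a satiation point, and the strictly affordable bundles form a neighborhood of it. By Assumption \ref{a2}(iv) one of them is better than $f(t)$, contrary to \eqref{quasi}. Thus $s(t,p,f(t))\le0$ a.e., and \eqref{walras} shows that $(p,f)$ is a quasi-equilibrium.

Finally, assume the segment condition and let $y\in X$ be affordable. For $0<\alpha\le1$ the bundle $(1-\alpha)y+\alpha z(t)$ lies in $X$ and is strictly affordable. Applying \eqref{quasi} and letting $\alpha\downarrow0$ gives $f(t)\succsim_t y$. So $(p,f)$ is a Walrasian equilibrium. \qed

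\begin{rem}
\label{finite}
If $X$ is norm compact, in particular if it is finite, part (i) holds for any given $u$ without Assumption \ref{a2}(iii) and (iv). Indeed, the proof of (i) did not use (iv), and used (iii) only to show that $\lambda(t)$ is affordable. For norm compact $X$, the bounded sequence $p_n$ converges to $p$ uniformly on $X$. Hence $s(t,p_n,\lambda_n(t))\ge0$ gives $\liminf_n s(t,p,\lambda_n(t))\ge0$. This inequality passes to the convex combinations $\kappa_m(t)$, and so $s(t,p,\lambda(t))\ge0$ a.e.
\end{rem}

\end{document}
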